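# Optimal Reliability of Row and Column Sampling in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized methods which solve an $n\times n$ matrix game with entries in $[-1,1]$ to accuracy $\rho$ by reading entire rows and columns of the matrix. The stochastic approximation method of Juditsky, Lan, Nemirovski and Shapiro succeeds with probability $1-\delta$ after $O(\rho^{-2}[\ln n+\ln(1/\delta)])$ readings. We show that the factor $\rho^{-2}$ in front of $\ln(1/\delta)$ belongs to that method and not to the problem. Let $K=\rho^{-2}\ln n$. We construct a method which never returns a wrong answer and makes $N$ or more readings with probability at most $(O(1)K/N)^{N/2}$. For $\rho$ below an absolute constant, $n\ge\rho^{-4}$ and $\delta\le1/3$, we prove a matching lower bound: the optimal number of readings is, within absolute constant factors,
$$\min\Big\{n,\ K+\frac{\ln(1/\delta)}{\ln\big(e+K^{-1}\ln(1/\delta)\big)}\Big\}.$$

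**Key words:** matrix games, stochastic approximation, mirror descent, large deviations, oracle complexity, lower bounds, backward analysis

## 1 Introduction

The subject of this paper is the matrix game
$$\min_{x\in\Delta_n}\max_{y\in\Delta_n}y^TAx. \tag{1.1}$$
Here $n\ge2$, $\Delta_n$ is the standard simplex in $\mathbb R^n$, and $|A_{ij}|\le1$. A pair $(x,y)\in\Delta_n\times\Delta_n$ is a *$\rho$-solution* if
$$\mathrm{Gap}(x,y):=\max_i[Ax]_i-\min_j[A^Ty]_j\le\rho .$$
We call rows and columns *lines*, and work under the following conventions.

**(A1)** The matrix is available only through an oracle which returns, exactly, any requested line. A call to the oracle is a *reading*.

**(A2)** A method may use random numbers, choose lines adaptively, and return any pair of strategies. Only readings are counted.

Sampling methods for (1.1) originate with Grigoriadis and Khachiyan [8]. Juditsky, Lan, Nemirovski and Shapiro [11, Section 3.3] obtained such a method from their Mirror Descent Stochastic Approximation (SA) scheme. They proved that it finds a $\rho$-solution with probability $1-\delta$ after
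$$N=O(1)\,\frac{\ln n+\ln(1/\delta)}{\rho^2} \tag{1.2}$$
readings. They also noted that a deterministic method needs a number of readings proportional to $n$.

We ask what the true price of reliability is between these two statements. The bound (1.2) looks final, since $\rho^{-2}\ln(1/\delta)$ is the cost of estimating a single mean by independent sampling. To our knowledge, no better dependence on $\delta$ has been published.

Let $\delta_N$ be the infimum, over methods which make at most $N$ readings in every run, of the worst-case probability of not returning a $\rho$-solution. Let $N_*(\delta)$ be the least $N$ for which some such method fails with probability at most $\delta$ on every matrix. Put
$$K:=\rho^{-2}\ln n .$$

**Theorem 1.1** *There are absolute constants $c,\rho_0>0$ with the following properties.*

(i) *For all $n\ge2$ and $\rho\in(0,1]$ there is a method which terminates almost surely, always returns a $\rho$-solution, and whose number $T$ of readings satisfies, for every matrix and every $N\ge1$,*
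$$\mathrm{Prob}\{T\ge N\}\le(cK/N)^{N/2}. \tag{1.3}$$
*In particular, $\delta_N\le(cK/N)^{N/2}$.*

(ii) *Let $\rho\le\rho_0$ and $n\ge\rho^{-4}$. Then $\delta_N>1/3$ for $N\le K/2560$, and*
$$\delta_N\ge(eN/K)^{-cN}\quad\text{for }K\le N\le n-2. \tag{1.4}$$

(iii) *Let $\rho\le\rho_0$, $n\ge\rho^{-4}$ and $0<\delta\le1/3$. Then $N_*(\delta)$ is within absolute constant factors of*
$$\min\Big\{n,\ K+\frac{\ln(1/\delta)}{\ln\big(e+K^{-1}\ln(1/\delta)\big)}\Big\}. \tag{1.5}$$

Thus, in the range of (ii) and up to constants in the exponent, the optimal failure probability is the tail of a Poisson variable with mean of order $K$. A budget of $O(1)K$ readings, which is needed even for reliability $2/3$, already gives failure probability $n^{-1/\rho^2}$. For that reliability (1.2) asks for $\rho^{-4}\ln n$ readings.

Other work on the complexity of (1.1) mainly concerns different oracles. Clarkson, Hazan and Woodruff [6] give sublinear methods, including Las Vegas versions, and lower bounds for related problems accessed by single entries. For matrix-vector products the complexity is $\rho^{-2/3}$ up to logarithmic factors [12, 14, 20]. The term $K$ in (1.5) is to be expected: Klein and Young [13] used random matrices to prove a bound of this order for Dantzig–Wolfe type methods, and our Proposition 3.1 adapts their example. Our contribution is the dependence on $\delta$. The aim of reducing the failure probability without slowing a method down was pursued, for dense combinatorial problems and by a different technique, by Grossman and Moshkovitz [9].

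Our method keeps exponential weights as in [8, 11], but tests every step before making it. When the test fails, it samples a strategy which beats the equilibrium of a small subgame. Several ingredients have well known sources. Growing a subgame is the idea of double oracle methods [16], and sampling combined with reweighting of violated constraints is due to Clarkson [5]. We use leave-one-out stability of regularized problems [3] within a backward analysis [17]. The potential is a discrete Azéma–Yor expression [2], and its monotone part was suggested by online covering [4]. The main technical step bounds a Shtarkov-type sum [18] by dyadic chaining and Maurey's sparsification by sampling (cf. [1]).

Section 2 shows that (1.2) is sharp for the SA method and then proves part (i) of the theorem. Section 3 proves parts (ii) and (iii). The longer technical arguments are collected in the Appendix.

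We write $[d]=\{1,\dots,d\}$ and $a^+=\max\{a,0\}$. The vectors $e_i$ are the basic orths, and $\mathbf 1$ is the all-ones vector. Products, exponentials, maxima and inequalities of vectors are coordinatewise. Each $O(1)$ is a positive absolute constant.

## 2 A Method with Poisson Tails

### 2.1 Reliability of Mirror SA

The method of [11] starts from uniform $x_1,y_1$. At step $t$ it independently draws a row $i_t$ from $y_t$ and a column $j_t$ from $x_t$, and sets
$$x_{t+1}\propto x_t\exp\{-\gamma A^Te_{i_t}\},\qquad y_{t+1}\propto y_t\exp\{\gamma Ae_{j_t}\}.$$
After $N$ steps it returns the averages of the iterates. No constant stepsize $\gamma>0$ improves the exponent behind (1.2).

**Example 2.1** Let $n$ be even, $\rho\le1/8$ and $K\le N\le n$. Let half of the entries in the first row of $A$ equal $2\rho+\frac12$ and the other half $2\rho-\frac12$. All other rows are zero. If the first row is never drawn, then $x_t$ stays uniform and the final gap is at least $2\rho$.

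Fix a column sequence for which all partial sums of $A_{1j_t}$ are nonpositive. Along it $y_{t,1}\le1/n$. Hence the probability of drawing this sequence and never drawing the first row is at least $n^{-N}(1-1/n)^N\ge n^{-N}/4$.

It remains to count such sequences. A sequence with nonpositive total has a cyclic shift with all partial sums nonpositive. The total is nonpositive if exactly $\lfloor(\frac12-2\rho)N\rfloor$ terms take the larger value. By the entropy estimate for binomial coefficients, the fraction of sequences with this count is at least $e^{-36\rho^2N}/(N+1)$. Therefore the method fails with probability at least
$$\frac{e^{-36\rho^2N}}{4N(N+1)}\ge n^{-3}e^{-36\rho^2N}\ge e^{-39\rho^2N}.$$

### 2.2 Reduction to a symmetric game

We use the symmetrization of Gale, Kuhn and Tucker [7]. Let $A'_{ij}=(A_{ij}+3)/4\in[\frac12,1]$, $d=2n+1$, and
$$B:=\begin{bmatrix}0&A'&-\mathbf 1\\-A'^T&0&\mathbf 1\\ \mathbf 1^T&-\mathbf 1^T&0\end{bmatrix}.$$
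Then $B=-B^T$, $|B_{ij}|\le1$, and a column of $B$ costs at most one reading. Put $\varepsilon:=\rho/144$. It suffices to find $u\in\Delta_d$ with
$$Bu\le3\varepsilon\mathbf 1. \tag{2.1}$$

Indeed, write $u=(v,w,\tau)$ and $\eta=3\varepsilon\le1/48$. Then (2.1) reads
$$A'w\le(\tau+\eta)\mathbf 1,\qquad A'^Tv\ge(\tau-\eta)\mathbf 1,\qquad\|v\|_1\le\|w\|_1+\eta .$$
The last two relations give $1\le3\|w\|_1+3\eta$, so $\|w\|_1\ge1/4$. The first two give $\|v\|_1\ge\|w\|_1/2-2\eta>0$. Set $x=w/\|w\|_1$, $y=v/\|v\|_1$, $a=\max_i[A'x]_i$ and $b=\min_j[A'^Ty]_j\in[0,1]$. Then
$$a\|w\|_1\le\tau+\eta\le b\|v\|_1+2\eta\le b\|w\|_1+3\eta,$$
whence $\mathrm{Gap}(x,y)=4(a-b)\le48\eta=\rho$.

### 2.3 The algorithm

Let $S=(i_1,\dots,i_s)$ be a list of indices from $[d]$, with repetitions allowed, and let $B_S=[B_{i_ai_b}]_{a,b\le s}$. For $\lambda>0$ the map $\lambda I-B_S$ is strongly monotone. Hence there is exactly one $z=z(S,\lambda)\in\Delta_s$ with
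$$(z'-z)^T(\lambda I-B_S)z\ge0\quad\forall z'\in\Delta_s. \tag{2.2}$$
The *regularized equilibrium* of $S$ is
$$u(S):=\sum_{a=1}^s z_a\big(S,\sqrt{s+1}\big)\,e_{i_a}\in\Delta_d .$$
It does not depend on the order of the list. The entire vector $Bu(S)$ can be computed from the columns listed in $S$.

The algorithm works in stages. A stage receives a positive vector $\pi\in\Delta_d$. It maintains a vector $h\in\mathbb R^d$, its coordinatewise running maximum $\bar h$, and the unnormalized weights
$$p:=\pi e^{2h-\bar h},\qquad\mu:=\pi e^{\bar h}. \tag{2.3}$$
Note that $p\le\mu$ and that $\mu$ never decreases.

**A stage.** Set $h=\bar h=0$. Draw $i_1$ from $\pi$, read column $i_1$ of $B$, and set $S=(i_1)$. While $\|p\|_1>1/4$, put $u=u(S)$ and perform one of two operations.

- **Step.** If $p^TBu\le\varepsilon\|p\|_1$, replace $h$ by $h+\frac\varepsilon2(Bu-3\varepsilon\mathbf 1)$, and then $\bar h$ by $\max\{\bar h,h\}$.
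- **Draw.** Otherwise, draw an index $i$ with probability proportional to $p_i[Bu]_i^+$, read column $i$, and append $i$ to $S$.

When $\|p\|_1\le1/4$, pass $\pi e^h/\|\pi e^h\|_1$ to the next stage.

The first stage receives the uniform vector. After $J:=\lceil2\log_2d\rceil$ stages the algorithm returns the average $\tilde u$ of the vectors $u$ used in all steps. We count the choice of $i_1$ as a draw.

**Lemma 2.1** *Whatever indices are drawn, a stage makes at most $8/\varepsilon^2$ steps, and $\|\mu\|_1\le2$ throughout. At the end of the stage, $\|\pi e^h\|_1\le2^{-1/2}$.*

**Proof.** Mark the values after a step by primes. We claim that
$$p'+\mu'\le pe^{2(h'-h)}+\mu. \tag{2.4}$$
In a coordinate where $\bar h$ does not change, this is an equality. In any other coordinate $\bar h'=h'$, and (2.4) reduces to $2e^{h'}\le e^{2h'-\bar h}+e^{\bar h}$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, the test preceding the step gives
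$$\|pe^{2(h'-h)}\|_1\le e^{-3\varepsilon^2}(1+2\varepsilon^2)\|p\|_1\le(1-\varepsilon^2/2)\|p\|_1 .$$
Thus each step reduces $\|p\|_1+\|\mu\|_1$ by at least $\varepsilon^2/8$. This sum starts at $2$ and stays above $1$, which proves the first two claims. Finally, $\pi e^h=\sqrt{p\mu}$, so at the end $\|\pi e^h\|_1^2\le\|p\|_1\|\mu\|_1\le1/2$. ∎

Let $h^{\rm tot}$ be the sum of the final vectors $h$ of all stages. Multiplying the normalizing factors, we get $d^{-1}\|e^{h^{\rm tot}}\|_1\le2^{-J/2}\le d^{-1}$. Hence $h^{\rm tot}\le0$, which says exactly that $\tilde u$ satisfies (2.1). The answer is therefore always correct, and only the number of draws is in question.

### 2.4 The number of draws

A long stage produces a list in which every index beats the equilibrium of its predecessors. The next lemma implies that few orderings of a given list can do this by a noticeable margin.

**Lemma 2.2** *Let $S=(i_1,\dots,i_s)$, $s\ge2$, and let $S^{-a}$ be $S$ with its $a$-th term deleted. Then*
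$$\sum_{a=1}^s[Bu(S^{-a})]^+_{i_a}\le11\sqrt s .$$

See the Appendix for the proof. For $\mathbf i=(i_1,\dots,i_q)$ put
$$W(\mathbf i):=\prod_{t=2}^q[Bu(i_1,\dots,i_{t-1})]^+_{i_t}.$$
For $\mathbf a\in[d]^q$ and a permutation $\sigma$ of $[q]$, write $\mathbf a^\sigma=(a_{\sigma(1)},\dots,a_{\sigma(q)})$. Grouping permutations by their last term, we obtain from Lemma 2.2 by induction that
$$\sum_\sigma W(\mathbf a^\sigma)\le11^q\sqrt{q!}\,. \tag{2.5}$$

Now fix the input $\pi$ of a stage. Call $\mathbf i\in[d]^q$ *admissible* if it has positive probability of being the list of the first $q$ draws. Such a list determines the run up to the $q$-th draw. Let $k(t)$ be the number of steps preceding the $t$-th draw, let $\mu^k$ be the value of $\mu$ after $k$ steps, and put
$$M(\mathbf i):=\prod_{t=1}^q\mu^{k(t)}_{i_t}.$$
For other lists put $M(\mathbf i)=0$. At every draw but the first, the normalizing sum is $\sum_ip_i[Bu]_i^+\ge p^TBu>\varepsilon/4$. Since $p\le\mu$,
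$$\mathrm{Prob}\{\text{the first $q$ draws are }\mathbf i\}\le(4/\varepsilon)^qM(\mathbf i)W(\mathbf i). \tag{2.6}$$

If $M$ were symmetric, we could apply (2.5) at once. It is not, because the weights depend on the order of the draws. The following lemma, proved in the Appendix, says that forgetting the order costs only an exponential factor.

**Lemma 2.3** *For every positive $\pi\in\Delta_d$ and every $q\ge1$,*
$$\sum_{\mathbf a\in[d]^q}\max_\sigma M(\mathbf a^\sigma)\le\exp\{O(1)(q+\varepsilon^{-2})\}. \tag{2.7}$$

**Proof of Theorem 1.1(i).** Let $T'$ be the number of draws in a stage. By (2.5)–(2.7),
$$\mathrm{Prob}\{T'\ge q\}\le\frac{(4/\varepsilon)^q}{q!}\sum_{\mathbf a}\sum_\sigma M(\mathbf a^\sigma)W(\mathbf a^\sigma)\le\frac{(44/\varepsilon)^q\,e^{O(1)(q+\varepsilon^{-2})}}{\sqrt{q!}} .$$
Hence, for a suitable $b=O(1)\varepsilon^{-2}\ge\varepsilon^{-2}$, we have $\mathrm{Prob}\{T'\ge q\}\le\sqrt{b^q/q!}$ for all $q\ge0$. (For $q\le\varepsilon^{-2}$ the right hand side is at least $1$.) In particular, $T'$ is almost surely finite. For $\alpha\ge1$ the Cauchy inequality gives
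$$\mathbb E[\alpha^{T'}]\le\sum_{q\ge0}2^{-q/2}\sqrt{\frac{(2\alpha^2b)^q}{q!}}\le\sqrt2\,e^{\alpha^2b}\le e^{2\alpha^2b}.$$
This holds conditionally on all earlier stages. The total number $T$ of draws, which bounds the number of readings, therefore satisfies
$$\mathrm{Prob}\{T\ge N\}\le\alpha^{-N}e^{2\alpha^2bJ}.$$
For $N\ge4bJ$ take $\alpha^2=N/(4bJ)$ to get the bound $(4ebJ/N)^{N/2}$. For smaller $N$ this bound is trivial. Since $bJ\le O(1)K$, (1.3) follows. ∎

**Discussion.** The algorithm does not need unbiased sampling. Suppose each index is drawn from a distribution chosen by an adversary, subject only to being at most $\Lambda$ times the prescribed one. Lemma 2.1 is unaffected, and the probability of any list of $N$ draws grows by at most $\Lambda^N$. So the answer remains correct and
$$\mathrm{Prob}\{T\ge N\}\le(c\Lambda^2K/N)^{N/2}.$$
By contrast, in Example 2.1 an adversary with $\Lambda=2$ defeats Mirror SA for every $N$, by drawing only zero rows and columns with negative first entry.

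The arithmetic cost is higher than that of SA. It amounts to $O(1)\,n(K+T^2)$ operations, plus the solution of at most $T$ problems (2.2) of order at most $T$. For fixed $\rho$ and $\delta$ this is still negligible compared with $n^2$ as $n\to\infty$.

## 3 Lower Bounds

In this section $\rho\le\rho_0$ and $n\ge\rho^{-4}$. By decreasing $\rho_0$ we may assume that $n$ exceeds any required absolute constant. We use the usual averaging principle: if every deterministic method with $N$ readings fails with probability at least $\delta$ on a fixed random matrix, then $\delta_N\ge\delta$.

### 3.1 Small and large budgets

**Proposition 3.1** *If $N\le K/2560$, then $\delta_N>1/3$.*

The proof is deferred to the Appendix. At the other end of the range, it is enough to count the matrices produced by the standard adversary for deterministic methods.

**Proposition 3.2** *If $N\le n-2$, then $\delta_N\ge(2n)^{-(N+1)}$.*

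**Proof.** Take a deterministic method making exactly $N$ readings. When it reads a row, fill the undefined entries of that row with $-1$. When it reads a column, fill the undefined entries with $+1$. Let $(x,y)$ be its answer.

At least two rows are unread, so some unread row $i_*$ has $y_{i_*}\le1/2$. Fill the rest of row $i_*$ with $+1$ and all remaining entries with $-1$. Then $[Ax]_{i_*}=1$, while $[A^Ty]_j=2y_{i_*}-1\le0$ for an unread column $j$. So the method fails.

The matrix is determined by the sequence of lines read and by $i_*$. It thus belongs to a fixed family of at most $(2n)^{N+1}$ matrices, and we take the uniform distribution on this family. ∎

If $N/K\ge n^{1/20}$, then $(2n)^{N+1}\le(N/K)^{80N}$, so (1.4) holds in this case.

### 3.2 Intermediate budgets

**Proposition 3.3** *If $r:=N/K\in[1,n^{1/20}]$, then $\delta_N\ge(er)^{-O(1)N}$.*

We use a noisy version of the game in which the larger number wins. Strategies have hidden levels, and a higher level wins only on average and by a small margin. Put
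$$\beta=4\rho,\quad k=\lceil\beta^{-2}\rceil,\quad L=\lceil N/k\rceil,\quad\theta=\frac1{1400\,r},\quad D=\lceil(400/\theta)^2k\rceil .$$
Then $N\le kL\le2N$ and $L\le17r\ln n$, so that
$$e^{4\theta L}\le n^{1/20},\qquad D/k\le O(1)r^2. \tag{3.1}$$

Call a matrix $G\in\{\pm1\}^{D\times k}$ *regular* if it has the following two properties.

**(R1)** The numbers $\Lambda_a(G):=\max_{0\le s\le k}\prod_{t\le s}(1+\beta G_{at})\ge1$ satisfy $\sum_a\Lambda_a(G)\le200D$.

**(R2)** For every $R\subset[D]$ with $|R|\le k$ there is $\omega\in\Delta_D$, vanishing on $R$, such that $\omega\le e^{4\theta}D^{-1}\mathbf 1$ and $G^T\omega\ge\beta\mathbf 1$.

**Lemma 3.1** *A $D\times k$ matrix of independent signs with mean $\beta$ is regular with probability at least $1/2$.*

This lemma is also proved in the Appendix.

**Proof of Proposition 3.3.**

*1. Labels.* Equip $\Gamma=[D]^L\times\{\pm1\}$ with the uniform distribution. Consider its subsets of the form
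$$\Big\{(c,s):\ f_0(s)+\sum_{l=1}^Lf_l(c_l)\ge0\Big\}, \tag{3.2}$$
where $f_0,\dots,f_L$ are arbitrary real functions. This family has VC-dimension at most $v=LD+2$. The theorem of Haussler and Welzl [10] states that, for a family of VC-dimension at most $v$, some $O(1)(v/\eta)\ln(v/\eta)$ points meet every member of measure at least $\eta$.

Take $\eta=\rho n^{-1/20}$. Since $v\le O(1)Kr^3$, the number of points is at most
$$O(1)\rho^{-3}n^{1/5}\ln^2n\le O(1)n^{19/20}\ln^2n\le n .$$
Fix such points $(c(i),s_i)$, $i\in[n]$, repeating some if necessary. Row $i$ and column $i$ both carry the labels $c_1(i),\dots,c_L(i)$.

*2. The random matrix.* For each $l\le L$ choose $R_l$ and $C_l$ independently and uniformly among the subsets of $[D]$ of size at most $k$. Given these sets, choose independent signs $Z_l(a,b)$, for all $(a,b)$ with $a\in R_l$ or $b\in C_l$, with means
$$\mathbb E Z_l(a,b)=\begin{cases}\ \ \beta,&a\notin R_l,\ b\in C_l,\\-\beta,&a\in R_l,\ b\notin C_l,\\ \ \ 0,&a\in R_l,\ b\in C_l.\end{cases}$$
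Let $\xi=(R_l,C_l,Z_l)_{l\le L}$, and let $P$ be its distribution. Let $\zeta$ be a further independent symmetric sign.

The *level* of row $i$ is the first $l$ with $c_l(i)\in R_l$. The level of column $j$ is the first $l$ with $c_l(j)\in C_l$. If there is no such $l$, the level is infinite and we speak of a *top* line. With $l$ the smaller of the levels of row $i$ and column $j$, set
$$A_{ij}=\begin{cases}Z_l(c_l(i),c_l(j)),&l<\infty,\\ \zeta s_i,&l=\infty.\end{cases}$$

*3. An auxiliary distribution.* Fix a deterministic method. We may assume that it makes exactly $kL$ readings, which we split into $L$ consecutive blocks of length $k$. Take independent matrices $G^l,H^l$, $l\le L$, distributed as in Lemma 3.1. We generate a value of $\xi$ while the method runs, starting with empty sets.

Suppose that in block $l$ the method requests a column $j$ which does not yet have a finite level. Insert $b=c_l(j)$ into $C_l$. If $b$ is the $t$-th element inserted there, set $Z_l(a,b)=G^l_{at}$ for all $a$ not currently in $R_l$.

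Rows are treated symmetrically. If $a$ is the $t$-th element inserted into $R_l$, set $Z_l(a,b)=-H^l_{bt}$ for all $b$ not currently in $C_l$.

After such an insertion, or if the requested line already had a finite level, all its entries are defined and never change. We return them to the method. Let $Q$ be the distribution of the resulting $\xi$. Let $\Xi$ be the set of values of $\xi$ which can be generated with all $2L$ matrices regular. By Lemma 3.1, $Q(\Xi)\ge4^{-L}$.

*4. Comparison of $P$ and $Q$.* A value $\xi\in\Xi$ determines the run of the method, and hence the order of the insertions. So $Q(\xi)$ is the product of the probabilities of the signs $Z_l(a,b)$ at the moments when they were generated. These agree with their probabilities under $P$, given the sets, unless $a\in R_l$ and $b\in C_l$.

For such a pair the ratio of the two probabilities is $1+\beta G^l_{at}$ if $b$ was inserted first, as the $t$-th element of $C_l$. Otherwise it is the analogous expression in $H^l$. For fixed $a$, the labels $b$ inserted before $a$ form an initial segment of $C_l$. Hence the product of the ratios at level $l$ is at most
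$$\prod_{a\in R_l}\Lambda_a(G^l)\prod_{b\in C_l}\Lambda_b(H^l)\le(200D/k)^{2k}.$$
Here we enlarged each set to $k$ elements and used (R1) with the inequality of arithmetic and geometric means. Each of the sets $R_l,C_l$ has $P$-probability at least $(k/(eD))^k$. Since $200e\le24^2$,
$$P(\Xi)\ge\Big(\frac k{24D}\Big)^{4kL}Q(\Xi)\ge(er)^{-O(1)N}. \tag{3.3}$$

*5. Failure on $\Xi$.* Fix $\xi\in\Xi$. We claim that for every sign $s$ and every $x'\ge0$ supported on columns of finite level, there is a top row $i$ with
$$s_i=s,\qquad[Ax']_i\ge\beta\|x'\|_1/2. \tag{3.4}$$

For a top row we have $[Ax']_i=F(c(i))$, where
$$F(c)=\sum_jx'_j\,G^{l(j)}_{c_{l(j)},\,t(j)}.$$
Here $l(j)$ is the level of column $j$, and $t(j)$ is the position of its label in $C_{l(j)}$. Let $\omega^l$ be given by (R2) for $G^l$ and $R_l$. Under $\omega^1\times\dots\times\omega^L$ we have $c_l\notin R_l$ for all $l$, $F\le\|x'\|_1$, and $\mathbb EF\ge\beta\|x'\|_1$. Therefore $F\ge\beta\|x'\|_1/2$ with probability at least $\beta/2$.

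It follows that the set
$$\{(c,s'):\ s'=s,\ \ c_l\notin R_l\ \forall l,\ \ F(c)\ge\beta\|x'\|_1/2\}$$
has uniform measure at least $\frac\beta4e^{-4\theta L}\ge\eta$. It is of the form (3.2), since forbidden labels can be given large negative values. So it contains one of our $n$ points, and (3.4) is proved. The same argument with $H^l$ shows that for every $y'\ge0$ supported on rows of finite level, some top column $j$ has $[A^Ty']_j\le0$.

The method reads no top line, so its answer $(x,y)$ does not depend on $\zeta$. Let $x',y'$ be the parts of $x,y$ on lines of finite level. Applying (3.4) with $s=\zeta$, we get
$$\max_i[Ax]_i\ge\beta\|x'\|_1/2+(1-\|x'\|_1)\ge2\rho .$$
On the other hand,
$$\min_j[A^Ty]_j\le\zeta\sum_{i\ \rm top}s_iy_i,$$
which is nonpositive for at least one value of $\zeta$. Thus the method fails with probability at least $P(\Xi)/2$, and (3.3) completes the proof. ∎

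Propositions 3.1–3.3 together prove Theorem 1.1(ii).

### 3.3 The optimal number of readings

**Proof of Theorem 1.1(iii).** Put $\lambda=K^{-1}\ln(1/\delta)$.

For the upper bound, $n$ readings reveal the whole matrix. Further, let $N\ge CK[1+\lambda/\ln(e+\lambda)]$ with a large absolute constant $C$. The bracket is at least $\sqrt{e+\lambda}/e$, so $\ln(N/(cK))\ge\frac12\ln(e+\lambda)$. Then the right hand side of (1.3) is at most $e^{-CK\lambda/4}\le\delta$.

For the lower bound, Proposition 3.1 gives $N_*(\delta)>K/2560$. We may assume that $N_*(\delta)\le n-2$. Put $N=\max\{N_*(\delta),\lceil K\rceil\}$, so that $N\le n-2$ and $N\le O(1)N_*(\delta)$. By (1.4),
$$K\lambda\le cN\ln(eN/K).$$
Either $N\ge K\lambda$, or $\ln(eN/K)\le2\ln(e+\lambda)$. In both cases $K\lambda/\ln(e+\lambda)\le O(1)N$, as required. ∎

**Discussion.** Formula (1.5) connects the two statements of [11] recalled in the Introduction. The complexity remains of order $K$ until $\ln(1/\delta)$ reaches $K$. It becomes proportional to $n$, as for deterministic methods, only when $\ln(1/\delta)$ is of order $n\ln n$. Once $\ln(1/\delta)\ge K^2$, the order of the complexity no longer depends on $\rho$.

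The assumption $n\ge\rho^{-4}$ enters only the lower bounds, and we do not claim (1.5) without it. We have made no attempt to optimize the absolute constants.

## 4 Appendix

**Proof of Lemma 2.2.** Put $\lambda=\sqrt s$, $F=\lambda I-B_S$ and $z=z(S,\lambda)$. Fix $a$, and let $z'$ be $z(S^{-a},\lambda)$ with a zero inserted in position $a$. Since $S^{-a}$ has length $s-1$, we have $[Bu(S^{-a})]_{i_a}=[B_Sz']_a$.

By skew-symmetry, $w^TFw=\lambda\|w\|_2^2$ for all $w$. Thus (2.2) gives
$$[Fz]_b\ge\lambda\|z\|_2^2\quad\forall b,\qquad[Fz']_b\ge\lambda\|z'\|_2^2\quad\forall b\ne a. \tag{4.1}$$
Let
$$g:=\lambda\|z'\|_2^2-[Fz']_a=\lambda\|z'\|_2^2+[B_Sz']_a .$$
Because $\sum_az_a=1$, it suffices to show that $g\le11\lambda z_a$. We may assume $g>0$. By (2.2) and the second part of (4.1),
$$\lambda\|z-z'\|_2^2=(z-z')^TFz-(z-z')^TFz'\le-\sum_bz_b\big([Fz']_b-\lambda\|z'\|_2^2\big)\le z_ag .$$
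The first part of (4.1) gives $[B_Sz]_a\le\lambda z_a-\lambda\|z\|_2^2$. Each row of $B_S$ has Euclidean norm at most $\lambda$. Consequently,
$$\begin{aligned}g&\le\lambda z_a+\lambda(\|z'\|_2^2-\|z\|_2^2)+[B_S(z'-z)]_a\\&\le\lambda z_a+3\lambda\|z-z'\|_2\\&\le\lambda z_a+3\sqrt{\lambda z_ag}\ \le\ \tfrac{11}2\lambda z_a+\tfrac12g .\end{aligned}$$
This is the required bound. ∎

**Proof of Lemma 2.3.** We construct a small family of probability distributions on $[d]^q$ such that every value $M(\mathbf a^\sigma)$ is dominated, up to a factor $O(1)^q$, by the probability of $\mathbf a$ under one of them.

*1. Codes.* Choose $H=4^g$, with integer $g$, so that $8\le\varepsilon^2H<32$. For $\nu=0,\dots,g$, split $[H]$ into $2^\nu$ consecutive intervals of length $H2^{-\nu}$, called intervals of order $\nu$. Put
$$m_\nu:=\lceil H2^{-3\nu/2}\rceil\le2H2^{-3\nu/2}.$$
A *code* consists of an integer $\kappa\in\{0,\dots,H\}$ and, for every interval $I\subset[\kappa]$ of any order $\nu\le g$, a multiset $C_I$ of $m_\nu$ elements of $[q]$.

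For $0<t<1$ the number of such multisets is at most $(1-t)^{-q}t^{-m_\nu}$. Taking $t=4^{-\nu}/2$, we see that the logarithm of the number of codes is at most
$$\ln(H+1)+\sum_{\nu=0}^g2^\nu\big[q4^{-\nu}+(2\nu+1)m_\nu\big]\le2q+O(1)H. \tag{4.2}$$

*2. The distribution attached to a code.* For $0\le k\le\kappa$, let $k'$ be the largest multiple of $\sqrt H$ not exceeding $k$. The binary expansion of $k'$ splits $[k']$ into a family $\mathcal I(k)$ of intervals, with at most one of each order. For $\mathbf a\in[d]^q$ define
$$\hat h^k=\frac\varepsilon2\sum_{I\in\mathcal I(k)}\frac{|I|}{|C_I|}\sum_{l\in C_I}Be_{a_l}-\frac{3\varepsilon^2k}2\mathbf 1,\qquad\hat\mu^k=\pi\exp\Big\{\max_{0\le j\le k}\hat h^j\Big\}.$$
Multisets are counted with multiplicities.

For $l\in[q]$ let $\tau(l)=\min\{\max I:\ l\in C_I\}-1$, and let $\tau(l)=\kappa$ if $l$ occurs in no $C_I$. The function $\tau$ depends on the code alone. The vector $\hat\mu^k$ depends on $\mathbf a$ only through the terms $a_l$ with $\tau(l)<k$. Therefore
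$$Q(\mathbf a):=\prod_{l=1}^q\frac{\hat\mu^{\tau(l)}_{a_l}}{\|\hat\mu^{\tau(l)}\|_1}$$
is a probability distribution on $[d]^q$. To see this, sum over the $a_l$ in nonincreasing order of $\tau(l)$.

*3. A random code.* Fix $\mathbf a$ and $\sigma$ such that $\mathbf i=\mathbf a^\sigma$ is admissible, and consider the corresponding run. Set $\kappa=k(q)$, which is at most $H$ by Lemma 2.1. Let $h^k$ be the value of $h$ after $k$ steps.

The vector used in step $j\le\kappa$ has the form $u^j=\sum_lz^j_le_{a_l}$. Here $z^j\in\Delta_q$ is supported on the positions $l=\sigma(t)$ already drawn, that is, those with $k(t)\le j-1$. For each interval $I\subset[\kappa]$ of order $\nu$, independently, form $C_I$ by $m_\nu$ independent samples from $|I|^{-1}\sum_{j\in I}z^j$. By construction,
$$k(t)\le\tau(\sigma(t)),\quad t=1,\dots,q. \tag{4.3}$$

Fix a coordinate $i$ and put
$$Y_I=\frac\varepsilon2\Big[\frac{|I|}{m_\nu}\sum_{l\in C_I}B_{ia_l}-\sum_{j\in I}[Bu^j]_i\Big].$$
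These variables are independent and centered. Since $(\varepsilon|I|/2)^2/m_\nu\le8\cdot2^{-\nu/2}$, Hoeffding's lemma gives
$$\mathbb E\,e^{sY_I}\le\exp\{4s^22^{-\nu/2}\},\quad s\in\mathbb R .$$
Let $Y^*_\nu$ be the largest $|Y_I|$ over intervals $I\subset[\kappa]$ of order $\nu$, or $0$ if there is none. With $s=2^{\nu/4}\ge1$,
$$\mathbb E\,e^{Y^*_\nu}\le\big(\mathbb E\,e^{sY^*_\nu}\big)^{1/s}\le(2^{\nu+1}e^4)^{1/s}\le\exp\{(\nu+5)2^{-\nu/4}\}.$$

The steps between $k'$ and $k$ contribute an error of at most $\varepsilon\sqrt H/2\le3$. Hence
$$E_i:=\max_{k\le\kappa}|\hat h^k_i-h^k_i|\le3+\sum_\nu Y^*_\nu .$$
The variables $Y^*_\nu$ are independent, and $\sum_\nu(\nu+5)2^{-\nu/4}$ converges. So there is an absolute constant $c_1$ with
$$\mathbb E\,e^{E_i}\le c_1\quad\forall i\in[d]. \tag{4.4}$$

*4. Domination.* For all $k\le\kappa$ we have $e^{-E_i}\mu^k_i\le\hat\mu^k_i\le e^{E_i}\mu^k_i$. Since $\mu^k$ is nondecreasing in $k$, (4.3) gives
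$$\mu^{k(t)}_{i_t}\le e^{E_{i_t}}\hat\mu^{\tau(\sigma(t))}_{i_t}.$$
For the same reason, $\|\hat\mu^k\|_1\le V:=\sum_i\mu^\kappa_ie^{E_i}$ for all $k\le\kappa$. Thus
$$M(\mathbf a^\sigma)\le Q(\mathbf a)\exp\Big\{q\ln V+\sum_{t=1}^qE_{i_t}\Big\}.$$
By Lemma 2.1 and (4.4), $\mathbb EV\le2c_1$. By Jensen's inequality, the expression in braces has expectation at most $q\ln(2c_1^2)$. Hence $M(\mathbf a^\sigma)\le(2c_1^2)^qQ(\mathbf a)$ for at least one code.

It follows that $\max_\sigma M(\mathbf a^\sigma)$ is at most $(2c_1^2)^q$ times the sum of $Q(\mathbf a)$ over all codes. Summing over $\mathbf a$ and using (4.2), we obtain (2.7). ∎

**Proof of Proposition 3.1.** We may take $N=\lfloor K/2560\rfloor\ge1$. Put $k=20N\le K/128\le n$. Let the first $k$ rows of $A$ consist of independent symmetric signs, and let all other entries be $-1$.

*The value of the game.* Put $w_j=\prod_{i\le k}(1-2\rho A_{ij})>0$. For fixed $i\le k$, the variables $w_j(A_{ij}+\rho)$, $j\in[n]$, are independent. They have mean $-\rho$ and fourth moment at most $16e^{32\rho^2k}\le16n^{1/4}$. By the fourth moment inequality, their sum is nonnegative with probability at most
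$$O(1)\frac{n^{1/4}}{n^2\rho^4}\le O(1)n^{-3/4}.$$
Since $k\le\sqrt n\ln n$, with probability at least $0.9$ all $k$ sums are negative. The strategy $w/\|w\|_1$ then shows that the value of the game is less than $-\rho$.

*The answer of a method.* Take a deterministic method, and generate $A$ as it is read. For the $t$-th new column, take its undefined random entries from the $t$-th column of a $k\times N$ matrix $G$ of independent symmetric signs, drawn in advance.

We use Wendel's symmetry argument [19]. At most $k$ linear forms on $\mathbb R^N$ produce at most $\sum_{s\le N}\binom ks\le(20e)^N$ strict sign patterns. The distribution of $G$ is invariant under changing the signs of rows. So, for a fixed set $I$ of $k-N$ rows, the probability that some $x'\in\mathbb R^N$ has $[Gx']_i<0$ for all $i\in I$ is at most $(20e)^N2^{-19N}$. The probability that this happens for some $I$ is at most $(20e)^{2N}2^{-19N}<0.01$.

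Outside this event, the minimax theorem provides a probability vector $y'$, supported on the unread random rows, with $[A^Ty']_j\ge0$ for every column $j$ that was read. Whether such a $y'$ exists is determined by the lines read, and we choose it as a function of them. Given these lines, the remaining random entries are independent symmetric signs. Hence the strategy $x$ returned by the method satisfies $y'^TAx\ge0$ with conditional probability at least $1/2$.

Thus, with probability at least $0.495-0.1>1/3$, we have $\max_i[Ax]_i\ge0$ while the value is less than $-\rho$. In this case the gap exceeds $\rho$. ∎

**Proof of Lemma 3.1.** For fixed $a$, the products in (R1) form a nonnegative submartingale, and $\mathbb E(1+\beta G_{at})^2=1+3\beta^2$. Since $k\beta^2\le2$, Doob's inequality gives
$$\mathbb E\Lambda_a(G)\le2(1+3\beta^2)^{k/2}\le2e^3<50 .$$
So (R1) fails with probability at most $1/4$.

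We turn to (R2). Let $g_a\in\mathbb R^k$ have entries $G_{at}-\beta$. For $\|x\|_2=1$ put $v_a=g_a^Tx$. We claim that, with probability at least $3/4$,
$$\sum_{a\notin R}(v_a+\theta|v_a|)\ge0\quad\text{for all unit }x\text{ and all }|R|\le k. \tag{4.5}$$

This claim implies (R2). Indeed, for given $x$ and $R$, take $\omega_a$ proportional to $1+\theta\,\mathrm{sign}(v_a)$ outside $R$ and zero on $R$. Then
$$\omega_a\le\frac{1+\theta}{(1-\theta)(D-k)}\le\frac{e^{4\theta}}D,$$
and (4.5) says that $x^T(G^T\omega-\beta\mathbf 1)\ge0$. By homogeneity, such an $\omega$ exists for every $x\in\Delta_k$. The minimax theorem then gives a single $\omega$ which serves all $x\in\Delta_k$.

To prove the claim, put $\tau=\sqrt{D/k}$ and $f(v)=v+\theta|v|-2(|v|-\tau)^+$. The sum in (4.5) is at least $\sum_{a=1}^Df(v_a)-2k\tau$.

We have $\mathbb Ev_a=0$, $\frac34\le\mathbb Ev_a^2\le1$ and $\mathbb Ev_a^4\le7$. By Hölder's inequality, $\mathbb E|v_a|\ge1/5$. Also $(|v|-\tau)^+\le v^2/(4\tau)$. Hence
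$$\mathbb Ef(v_a)\ge\frac\theta5-\frac1{2\tau}.$$

For a function $f$ with Lipschitz constant $\ell$ and $f(0)=0$, symmetrization and the contraction principle [15, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|x\|_2=1}\Big|\sum_a\big(f(v_a)-\mathbb Ef(v_a)\big)\Big|\le4\ell\,\mathbb E\Big\|\sum_a\epsilon_ag_a\Big\|_2\le4\ell\sqrt{Dk},$$
where the $\epsilon_a$ are independent symmetric signs. In our case $\ell\le4$, so with probability at least $3/4$ the supremum is at most $64\sqrt{Dk}$. On this event the sum in (4.5) is at least
$$D\theta/5-67\sqrt{Dk},$$
which is nonnegative by the choice of $D$. Hence (R1) and (R2) hold together with probability at least $1/2$. ∎
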